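\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\No}{No}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\data}{A^{(N)}}

\begin{document}
\title{Posterior Recovery of the Multi-scale Partition\\ under Cholesky Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitening a random matrix with two-valued columns gives a prior on $n\times k$ factor matrices that carry a recursive partition. Xu and Duan introduced this prior, proved weak consistency for the data density, and asked whether the posterior of the partition concentrates. In this article, we find the exact support of the prior and answer the question. For identifiable likelihoods with quadratic local behavior, the partition is recovered at every matrix that the construction can generate. With $N$ observations, the posterior probability of a wrong partition is exponentially small, except on an explicit singular set, where its order is exactly $N^{-1/2}$. At a fixed distance from the matrices whose span contains the constant vector, order $n^2k$ Gaussian observations suffice, with no assumption on cell sizes or conditioning. This order is sharp for the prior, although the minimax order is $n\log n$. Fixing the splitting probabilities at $1/2$ lowers the requirement to $nk^2\log(en/k)$, which is minimax optimal for bounded $k$.
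\end{abstract}
{\bf keywords: }Exact Recovery, Kullback-Leibler Support, Multi-scale Orthogonal Prior, Recursive Partition.

\section{Introduction}
Low-rank models describe matrix or tensor data through a factor matrix $Q\in\mathbb R^{n\times k}$ with orthonormal columns. In a multi-scale model, column $j$ is constant on the cells of a partition of the rows, and the partition becomes finer as $j$ grows. The cells are what the analyst interprets, for example as regions of the brain. It therefore matters whether they can be learned, and from how much data.

\cite{xu} proposed a prior for such matrices that needs no tree: draw a matrix with two-valued columns and apply Cholesky whitening. They asked whether the posterior of the partition concentrates. Their Theorem 2 places the true density in the Kullback-Leibler support of the prior, which gives weak consistency by the theorem of \cite{schwartz}. This gives no rate, and it leaves the question open, because the partition is a discontinuous function of $Q$.

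More is known for other models with discrete factors. \cite{chen} and \cite{gao} obtained posterior contraction rates in Frobenius norm, for binary factor models and structured linear models respectively. \cite{kleijn} proved exact posterior recovery of two communities in a network. For linear models with a binary factor matrix, \cite{slawski} studied uniqueness, while \cite{behr} and recently \cite{gu} gave point estimators that recover the matrix exactly when its rows include all the coordinate vectors. These results do not cover the whitening prior, under which the binary matrix is in general not identifiable and can be badly conditioned. We know of no earlier result on the posterior of the partition under this prior.

We show that the problem is controlled by one number, the distance from the normalized constant vector to the column span of $Q$. This leads to a necessary and sufficient form of the Xu--Duan theorem, and to exponential concentration of the partition when that distance is positive (Theorem~\ref{t:reg}). We then find the exact rate in the remaining cases (Theorem~\ref{t:sing}), and bounds valid for all $n>k$ (Theorem~\ref{t:finite}). Finally, we show that the resulting sample size $n^2k$ cannot be improved for this prior (Theorem~\ref{t:lower}). The cause is the Beta prior on the splitting probabilities, under which misplacing a single row can gain a factor $e^{cnk}$ in prior mass.

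\section{Posterior of the Multi-scale Partition}

\subsection{Prior and Induced Partition}
Let $1\le k<n$. For $X\in\mathbb R^{n\times k}$ of rank $k$, let $\Psi(X)=X\{\mathcal L(X\T X)\}^{-\rm T}$, where $\mathcal L$ is the lower Cholesky factor. Thus $\Psi(X)$ is the Gram--Schmidt orthonormalization of $X$. Let $\cR$ be the set of all $\Psi(X)$ for which each column of $X$ takes at most two values.

The prior $\Pi$, defined in equation (1) of \cite{xu}, is the law of $Q=\Psi(X)$, where the columns of $X$ are
\[
x_j=\alpha_j\one+\beta_jw_j,\qquad w_j\in\{-1,1\}^n,\qquad \alpha_j,\beta_j\sim\No(0,1/2)\ \text{independently}.
\]
Given independent $p_j\sim\text{Beta}(1,1)$, the entries of $w_j$ equal $1$ independently with probability $p_j$, and $W=(w_1\ldots w_k)$ is conditioned on $X$ having rank $k$. Call $W$ \emph{admissible} if the polynomial $\det X\T X$ in $(\alpha,\beta)$ is not identically zero. For almost every $(\alpha,\beta)$, the rank condition is the same as admissibility. Hence $W$ is independent of $(\alpha,\beta)$, and an admissible $W$ has probability
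\begin{equation}\label{e:piW}
\pi(W)=\int_{[0,1]^k}Z(p)^{-1}\prod_{j=1}^kp_j^{s_j}(1-p_j)^{n-s_j}\,{\rm d}p .
\end{equation}
Here $s_j$ counts the entries of $w_j$ equal to $1$, and $Z(p)$ is the probability of admissibility. We also study the \emph{fair-coin prior} $\Pi^\circ$, which fixes every $p_j=1/2$, so that $W$ is uniform over the admissible matrices.

Let $\cP_j(Q)$ be the partition of $[n]$ in which two rows share a cell when they agree in the first $j$ columns of $Q$. Put $\cP_0=\{[n]\}$ and $\cP=(\cP_1,\ldots,\cP_k)$. Under either prior, $\cP_j(Q)$ is almost surely the partition generated by $w_1,\ldots,w_j$, which is the level-$j$ partition of Xu and Duan. With $u=\one/\sqrt n$, define
\[
F_j(Q)=\spn(q_1,\ldots,q_j),\quad G_j(Q)=F_j(Q)+\spn(u),\quad \kappa_j(Q)=\dist\{u,F_j(Q)\}.
\]
Then $1=\kappa_0\ge\cdots\ge\kappa_k$, and we write $\kappa(Q)=\kappa_k(Q)$. None of these objects depends on the signs of the columns. We therefore use $d(Q,Q')=\min_S\|Q-Q'S\|_F$, the minimum being over diagonal sign matrices.

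\subsection{Geometry of the Support}
Call $W$ \emph{nondegenerate} if $\one,w_1,\ldots,w_k$ are linearly independent, and let $e_0=u,e_1,\ldots,e_k$ be their Gram--Schmidt vectors. For angles $\theta_1,\ldots,\theta_k$, define $Q_W(\theta)=(q_1\ldots q_k)$ by $r_0=e_0$ and
\begin{equation}\label{e:rec}
q_j=\cos\theta_j\,r_{j-1}+\sin\theta_j\,e_j,\qquad r_j=\sin\theta_j\,r_{j-1}-\cos\theta_j\,e_j .
\end{equation}
In the basis $(e_j)$, this is the classical factorization of an orthogonal Hessenberg matrix \citep{gragg}. We call the image of $Q_W$ the \emph{torus of $W$}.

\begin{theorem}[Support and separation]\label{t:geo}
(a) The support $\cS$ of $\Pi$, and of $\Pi^\circ$, is the union of the tori of all nondegenerate $W$. It is the closure of $\cR$, and every $Q\in\cS$ with $\kappa(Q)>0$ belongs to $\cR$.

(b) If $Q\in\cS$ and rows $i,i'$ share a cell of $\cP_{j-1}(Q)$ but not of $\cP_j(Q)$, then $|q_{i,j}-q_{i',j}|\ge2\kappa_j(Q)/\sqrt n$.

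(c) If $Q,Q'\in\cS$ and $d(Q,Q')<\kappa_j(Q')/\sqrt{2n}$, then $\cP_l(Q)=\cP_l(Q')$ for all $l\le j$.
\end{theorem}

The support has dimension $k$, and it omits some multi-scale matrices. An example is $q_1\propto(1,1,-1,-1)$, $q_2\propto(1,-1,2,-2)$. It has $\kappa=1$, but it is not in $\cR$, because in $\cR$ all nonzero differences of $q_2$ within cells of $\cP_1$ have the same absolute value.

\subsection{Consistency of the Partition}
Let $\data=(A_1,\ldots,A_N)$ be independent observations with density $f_{Q_0}$, and write $\E$ for expectation under their law. We first use the assumptions of \citet[Theorem 2]{xu}, with $Q$ ranging over the Stiefel manifold:

\medskip
\noindent(C1) $f_Q(A)$ is continuous in $Q$ for each $A$, and $\int f_{Q_0}\,|\log\sup_Qf_Q-\log\inf_Qf_Q|<\infty$.
\medskip

Call $Q\in\cS$ \emph{regular} if $\kappa(Q)>0$, or if $\kappa_j(Q)>0$ at a level where $\cP_j(Q)$ consists of singletons. Otherwise call it \emph{singular}. Let $\Theta_0=\{Q\in\cS:f_Q=f_{Q_0}\text{ a.e.}\}$. In this subsection $n$ and $k$ are fixed, and both theorems also hold for $\Pi^\circ$.

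\begin{theorem}[Regular case]\label{t:reg}
Assume (C1). Then $f_{Q_0}$ is in the Kullback-Leibler support of $\Pi$ if and only if $\Theta_0\ne\varnothing$. If $\Theta_0\neq\varnothing$ and all its elements are regular, there is $c>0$ such that, almost surely for all large $N$,
\[
\Pi\{\cP(Q)\notin\cP(\Theta_0)\mid\data\}\le e^{-cN}.
\]
\end{theorem}

If the model identifies $Q$ up to column signs, then $\Theta_0\ne\varnothing$ means $Q_0\in\cS$, and $\cP(\Theta_0)=\{\cP(Q_0)\}$. The proof of Xu and Duan tacitly takes $Q_0\in\cR$. The example above shows that some restriction of this kind is needed.

Singular matrices arise naturally: the leading vectors of the Haar basis form one, since the first vector is constant. For these matrices, and for finite samples, we use a quantitative condition.

\medskip
\noindent(C2) There are $0<\lambda\le\Lambda$ such that, for $Q,Q'\in\cS$,
\[
\int\sqrt{f_Qf_{Q_0}}\le e^{-\lambda d(Q,Q_0)^2},\qquad
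\int\frac{f_Q^2}{f_{Q'}}\le e^{\Lambda\|Q-Q'\|_F^2}.
\]
The second inequality is required only when $\Lambda\|Q-Q'\|_F^2\le1$.
\medskip

For $A_s=Q+E_s$ with independent standard normal errors, (C2) holds with $\lambda=1/8$ and $\Lambda=1$. For $A_s=QDQ\T+E_s$ with known diagonal $D$, it holds with $\lambda=\gamma^2/16$ and $\Lambda=4\max_jD_{jj}^2$, provided that $0,D_{11},\ldots,D_{kk}$ are at least $\gamma>0$ apart.

\begin{theorem}[Singular case]\label{t:sing}
Assume (C2), and let $Q_0\in\cR$ be singular. Then both $N^{1/2}\,\Pi\{\cP(Q)\ne\cP(Q_0)\mid\data\}$ and its reciprocal are bounded in probability.
\end{theorem}

Under (C1) and (C2), the partition is therefore recovered at every $Q_0\in\cR$. This does not extend to all of $\cS$. For $n=3$, the matrix with $q_1=u$ and $q_2\propto(1,0,-1)$ lies in $\cS$, as one sees by taking $\theta_1=0$. Its partition goes from one cell to three, and so has prior probability zero. Thus Kullback-Leibler support and identifiability together do not imply consistency of the partition.

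\section{Sample Size for Exact Recovery}
We now allow $n$ and $k$ to be large. The cells may be as small as one row, and the binary matrix may be arbitrarily ill-conditioned.

\begin{theorem}[Finite-sample recovery]\label{t:finite}
Assume (C2), with $Q_0\in\cR$ and $\kappa=\kappa(Q_0)>0$.

(a) Let $J=k\log(180nk^2N\Lambda/\kappa)$. If $N\Lambda\kappa^2\ge4$, then for every $r>0$,
\[
\E\,\Pi\{d(Q,Q_0)\ge r\mid\data\}\le2\exp\{(3nk+J-N\lambda r^2)/3\}.
\]

(b) Let $T=N\lambda\kappa^2/n$. There is an absolute constant $C$ such that
\begin{equation}\label{e:cond}
T\ge C\Big(nk+k\log\frac{\Lambda}{\lambda\kappa}\Big)
\end{equation}
implies $\E\,\Pi\{\cP(Q)\ne\cP(Q_0)\mid\data\}\le2e^{-T/12}$.

(c) For $\Pi^\circ$, part (b) holds with $nk$ in \eqref{e:cond} replaced by $k^2\log(en/k)$.
\end{theorem}

\section{Example: Sharp Bounds for Gaussian Data}
Consider $A_s=Q+E_s$ with independent standard normal errors. For $\kappa$ bounded away from zero, Theorem~\ref{t:finite} asks for order $n^2k$ observations under $\Pi$, and order $nk^2\log(en/k)$ under $\Pi^\circ$. We first give the benchmark for arbitrary procedures.

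\begin{theorem}[Minimax sample size]\label{t:minimax}
Let $0<\kappa\le1$, and consider the class of $Q_0\in\cR$ with $\kappa(Q_0)\ge\kappa$. If $N\ge32\kappa^{-2}n\log n$, some estimator of $\cP(Q_0)$ has error probability at most $2/n^2$ throughout the class. If $n\ge64$ is even, $k\le n/2$ and $N\le\kappa^{-2}n(\log n)/32$, every estimator has error probability at least $1/2$ somewhere in the class.
\end{theorem}

Hence the fair-coin posterior has the optimal order when $k$ is bounded and $\kappa\ge1/n$. The original posterior can be confidently wrong about the very first split, at a sample size far above the benchmark.

\begin{theorem}[Sharpness for the original prior]\label{t:lower}
There are absolute constants $c_0,c_1,k_0>0$ with the following property. Whenever $k_0\le k\le c_0n$, there is $Q_0\in\cR$ with $\kappa(Q_0)=1$ such that, for $N=\lfloor c_1n^2k\rfloor$,
\[
\E\,\Pi\{\cP_1(Q)=\cP_1(Q_0)\mid\data\}\le e^{-nk/100}.
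\]
\end{theorem}

The proof exploits the fact that different binary matrices can have the same torus, while \eqref{e:piW} favors unbalanced columns. We build a $Q_0$ for which one row prevents the use of such columns. Altering that row moves $Q_0$ by only $O(n^{-1/2})$, and allows unbalanced columns at almost all levels at once.

\section{Discussion}
Our bounds favor fixing $p_j=1/2$, a change that leaves the support of the prior intact. Theorem~\ref{t:lower} is a worst-case statement, and it does not describe a typical $Q_0$. Two questions remain: (i) the optimal dependence on $k$ for the fair-coin posterior; (ii) finite-sample bounds for models with exchangeable random loadings, such as the network example of \cite{xu}, for which we have not verified (C2).

\appendix
\section*{Appendix}
Throughout, $H_j=\spn(\one,w_1,\ldots,w_j)$ and $B_\epsilon=\{Q\in\cS:\|Q-Q_0\|_F\le\epsilon\}$. We write $L_Q=\prod_sf_Q(A_s)$ and $I(U)=\int_U(L_Q/L_{Q_0})\,{\rm d}\Pi$, so that $\Pi(U\mid\data)=I(U)/I(\cS)$. Since $\kappa_j(Q)=\min_{\|c\|\le1}\|u-\sum_{l\le j}c_lq_l\|$, we have
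\begin{equation}\label{e:lip}
|\kappa_j(Q)-\kappa_j(Q')|\le d(Q,Q').
\end{equation}

\subsection*{Proof of Theorem \ref{t:geo}}
\begin{proof}
By induction in \eqref{e:rec}, $(q_1,\ldots,q_j,r_j)$ is an orthonormal basis of $H_j$, and
\[
\kappa_j=|\langle u,r_j\rangle|=\prod_{l\le j}|\sin\theta_l|.
\]

(a) Let $Q=\Psi(X)\in\cR$, with $x_j\in\spn(\one,w_j)$. For $j=1,\ldots,k$ in turn, keep $w_j$ if it lies outside the current $H_{j-1}$. Otherwise replace it by any sign vector outside $H_{j-1}$, which exists because $\dim H_{j-1}=j<n$. The resulting $W$ is nondegenerate, and $F_j(Q)\subset H_j$ for all $j$. Inductively, $q_j$ is a unit vector in $H_j\ominus F_{j-1}(Q)=\spn(r_{j-1},e_j)$. Thus $Q$ lies on the torus of $W$.

Conversely, let $Q=Q_W(\theta)$ with $\kappa(Q)>0$. Then $F_j(Q)$ is a hyperplane of $H_j$ that does not contain $\one$, so it contains some $x_j=w_j+t_j\one$. These vectors are independent, and after suitable changes of sign they give $\Psi(X)=Q$. Such points are dense in each torus, and the tori are compact and finite in number. Their union is therefore the closure of $\cR$.

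Finally, both priors are carried by $\cR$. Every admissible $W$ has positive probability, $(\alpha,\beta)$ has a positive density, and $\Psi$ is continuous. Hence every point of $\cR$ is in the support.

(b) Write $Q=Q_W(\theta)$, and assume $\kappa_j(Q)>0$. Then $G_l(Q)=H_l$ for $l\le j$. So every vector of $H_{j-1}$ agrees at $i$ and $i'$, whereas $w_j$ does not. Put $\sigma_j=\dist(w_j,H_{j-1})/\sqrt n\in(0,1]$. Since $w_j-\sqrt n\sigma_je_j\in H_{j-1}$,
\[
|q_{i,j}-q_{i',j}|=2|\sin\theta_j|/(\sqrt n\sigma_j)\ge2\kappa_j(Q)/\sqrt n .
\]

(c) Suppose the partitions first differ at a level $l\le j$. Then two rows in a common cell at level $l-1$ are separated at level $l$ by exactly one of $Q,Q'$. By (b) and \eqref{e:lip}, the distance $d=d(Q,Q')$ satisfies $d\ge\sqrt{2/n}\,\{\kappa_j(Q')-d\}$. As $n\ge2$, this gives $d\ge\kappa_j(Q')/\sqrt{2n}$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:reg}}
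\begin{proof}
If $Q_*\in\Theta_0$, dominated convergence gives $\int f_{Q_0}\log(f_{Q_0}/f_Q)\to0$ as $Q\to Q_*$, as in \cite{xu}. Every neighborhood of $Q_*$ has positive prior mass, which proves sufficiency. By Scheff\'e's lemma, $Q\mapsto f_Q$ is continuous in $L^1$. If $\Theta_0=\varnothing$, then $\|f_Q-f_{Q_0}\|_1$ is bounded away from zero on the compact set $\cS$, and Pinsker's inequality proves necessity.

Now let all elements of $\Theta_0$ be regular. By Theorem~\ref{t:geo}(c), $\cP$ is constant near each of them in $\cS$. So $\{Q\in\cS:\cP(Q)\notin\cP(\Theta_0)\}$ lies in a compact set $K\subset\cS$ disjoint from $\Theta_0$, and $\|f_Q-f_{Q_0}\|_1\ge4\eta$ on $K$ for some $\eta>0$.

The rest is the argument of \cite{schwartz}. Cover $\{f_Q:Q\in K\}$ by finitely many $L^1$ balls of radius $\eta$ centered in this set. Hoeffding's inequality gives tests $\phi_N\in\{0,1\}$ of $Q_0$ against $K$ whose errors of both kinds are $O(e^{-4cN})$, for some $c>0$. Thus $\E\phi_N+\E\{(1-\phi_N)I(K)\}=O(e^{-4cN})$. By the Borel--Cantelli lemma, $I(K)\le e^{-2cN}$ for all large $N$, almost surely. Jensen's inequality and the strong law, applied on a Kullback-Leibler neighborhood of radius $c/2$, give $I(\cS)\ge e^{-cN}$ for all large $N$, almost surely.
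\end{proof}

\subsection*{Two Auxiliary Bounds}
Both lemmas hold for either prior, with $\pi$ denoting the corresponding law of $W$.

\begin{lemma}\label{l:mass}
(i) Fix an admissible $W$ with $\one,w_1,\ldots,w_j$ independent, so that $q_1,\ldots,q_j$ have the form \eqref{e:rec}. Given $(\alpha_l,\beta_l)_{l<j}$, the angle $\theta_j$ has a density between $\kappa_{j-1}\sigma_j/(4\pi)$ and $1/(\pi\kappa_{j-1}\sigma_j)$.

(ii) If $Q_0$ lies on the torus of $W_0$ and $0<\epsilon\le\kappa/2$, where $\kappa=\kappa(Q_0)$, then $\Pi(B_\epsilon)\ge\pi(W_0)\{\kappa\epsilon/(18nk)\}^k$.

(iii) For $0<\delta\le1$, each torus is covered by at most $(10k/\delta)^k$ sets of Frobenius diameter at most $\delta$.
\end{lemma}
\begin{proof}
(i) By induction, $\kappa_{j-1}>0$ almost surely. In the basis $(r_{j-1},e_j)$, the component of $x_j/\sqrt n$ orthogonal to $F_{j-1}$ is $M(\alpha_j,\beta_j)\T$, where
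\[
M=\begin{pmatrix}\langle u,r_{j-1}\rangle&\langle w_j,r_{j-1}\rangle/\sqrt n\\0&\sigma_j\end{pmatrix},\qquad|\det M|=\kappa_{j-1}\sigma_j,\qquad\|M\|_F^2\le2 .
\]
Its direction has density $(2\pi|\det M|\,\|M^{-1}v\|^2)^{-1}$ at the unit vector $v$. The claim follows from $1/2\le\|M^{-1}v\|^2\le2/(\det M)^2$.

(ii) Each angle enters $(q_1\ldots q_k\ r_k)$ through one $2\times2$ orthogonal factor, so
\begin{equation}\label{e:theta}
\|Q_W(\theta)-Q_W(\theta')\|_F\le\sqrt2\,\|\theta-\theta'\|_1 .
\end{equation}
The Gram determinant of $(\one\ W_0)$ equals $n^{k+1}\prod_j\sigma_j^2$ and is a positive integer. Hence $\prod_j\sigma_j\ge n^{-k}$. The cube of side $\sqrt2\epsilon/k$ centered at the angles of $Q_0$ maps into $B_\epsilon$. On this cube every $\kappa_j$ is at least $\kappa/2$, so by (i) the joint density of the angles is at least $\{\kappa/(8\pi n)\}^k$. Now use $8\pi/\sqrt2<18$.

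(iii) Use cubes of side $\delta/(\sqrt2k)$ and \eqref{e:theta}.
\end{proof}

The next lemma is a version of the square-root method of \cite{walker}.

\begin{lemma}\label{l:post}
Assume (C2) and $Q_0\in\cS$, and put $\delta=(N\Lambda)^{-1/2}$. Suppose $U\subset\{Q\in\cS:d(Q,Q_0)\ge r\}$ is covered by $M$ sets of Frobenius diameter at most $\delta$, and let $V\subset B_\delta$. Then
\begin{gather}
\E\,I(U)^{1/2}\le e^{1/4}\{M\Pi(U)\}^{1/2}e^{-N\lambda r^2/2},\qquad\E\,I(V)^{-1}\le e/\Pi(V),\label{e:mom}\\
\E\,\Pi(U\mid\data)\le e^{1/2}\{M\Pi(U)/\Pi(B_\delta)\}^{1/3}e^{-N\lambda r^2/3}.\label{e:post}
\end{gather}
\end{lemma}
\begin{proof}
Split $U$ into at most $M$ disjoint pieces of diameter at most $\delta$. Take a piece $U'$ of positive mass and a point $Q'\in U'$, and let $\bar L$ be the prior average of $L_Q$ over $U'$. By convexity and (C2), $\int\bar L^2/L_{Q'}\le e$. H\"older's inequality with exponents $4,2,4$ gives
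\[
\int(\bar LL_{Q_0})^{1/2}=\int(\bar L^2/L_{Q'})^{1/4}(L_{Q'}L_{Q_0})^{1/4}L_{Q_0}^{1/4}\le e^{1/4}e^{-N\lambda r^2/2}.
\]
The left side equals $\E I(U')^{1/2}/\Pi(U')^{1/2}$. Summing over the pieces and applying Cauchy--Schwarz proves the first bound. The second follows from (C2) and Jensen's inequality in the form
\begin{equation}\label{e:jensen}
\E\,I(V)^{-1}\le\Pi(V)^{-2}\int_V\E(L_{Q_0}/L_Q)\,{\rm d}\Pi .
\end{equation}
Finally, $\Pi(U\mid\data)\le\{I(U)/I(B_\delta)\}^{1/3}$, and H\"older's inequality gives \eqref{e:post}.
\end{proof}

\subsection*{Proof of Theorem \ref{t:sing}}
\begin{proof}
In this proof, constants may depend on $n,k,Q_0,\lambda,\Lambda$. Let $m$ be the first level with $\kappa_m(Q_0)=0$. Then $F_m(Q_0)=G_{m-1}(Q_0)$, so $\cP_m(Q_0)=\cP_{m-1}(Q_0)$. By singularity, this partition has a cell with at least two rows. Put $U=\{Q\in\cS:\cP(Q)\ne\cP(Q_0)\}$. We first show that, as $\epsilon\to0$,
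\begin{equation}\label{e:orders}
\Pi(B_\epsilon)\asymp\epsilon^{m-1},\qquad\Pi(B_\epsilon\cap U)\asymp\epsilon^m .
\end{equation}

\emph{Upper bounds.} Condition on $W$, which has finitely many values. For small $\epsilon$, we have $\kappa_{m-1}(Q)\ge\kappa_{m-1}(Q_0)/2>0$ on $B_\epsilon$. So only those $W$ with $\one,w_1,\ldots,w_{m-1}$ independent contribute. Given the earlier columns, the event $B_\epsilon$ confines each $\theta_j$, $j<m$, to an arc of length $O(\epsilon)$. By Lemma~\ref{l:mass}(i), its probability is $O(\epsilon^{m-1})$. If $w_m\notin H_{m-1}$, the same argument includes $\theta_m$ and gives $O(\epsilon^m)$.

If $w_m\in H_{m-1}$, comparing dimensions gives $F_m(Q)=H_{m-1}$. Then $Q$, like $Q_0$, belongs to $\{Q\in\cR:\kappa_{m-1}(Q)>0=\kappa_m(Q)\}$. On this set each $G_j(Q)$ depends continuously on $Q$: for $j<m$ it has the basis $u,q_1,\ldots,q_j$, and for $j\ge m$ it equals $F_j(Q)$. It also takes finitely many values, being spanned by sign vectors. So $G_j(Q)=G_j(Q_0)$ for all $j$ when $\epsilon$ is small. Since $G_j$ determines $\cP_j$, these $W$ contribute nothing to $B_\epsilon\cap U$.

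\emph{Lower bounds.} Write $Q_0=\Psi(X_0)$, where each column of $X_0$ takes at most two values. We may replace column $m$ by $\one$ or $-\one$ without changing $Q_0$. The other columns are nonconstant, and we fix their sign vectors. The matrix $Q$ depends on $(\alpha_j,\beta_j)$ only through its polar angle. These polar angles are independent and uniform, and $Q$ is a Lipschitz function of them near the values that give $X_0$.

First take $w_m=\one$. If the polar angles with $j<m$ have their values at $X_0$, small changes of the others leave $Q=Q_0$. Indeed, once $\one\in F_m$, a later column affects $Q$ only through $w_j$ and the sign of $\beta_j$. Restrict the first $m-1$ polar angles to arcs of length $c\epsilon$, and the others to fixed small arcs. This gives $\Pi(B_\epsilon)\gtrsim\epsilon^{m-1}$.

Next take a $w_m$ that splits a cell of $\cP_m(Q_0)$. The choice $(\alpha_m,\beta_m)=(\pm1,0)$ still gives $X_0$, so this $W$ is admissible. Restrict the first $m$ polar angles to arcs of length $c\epsilon$, and the others to fixed small arcs. Then $Q\in B_\epsilon$, and $Q\in U$ because $\beta_m\ne0$ almost surely. This proves \eqref{e:orders}.

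\emph{Passing to the posterior.} Let $(V,a)$ be $(\cS,m-1)$ or $(U,m)$. The prior and $V$ are invariant under changes of column signs, so $\Pi\{Q\in V:d(Q,Q_0)\le r\}\le Cr^a$ for all $r>0$. The shell $l\delta\le d(Q,Q_0)<(l+1)\delta$ is covered by $C(l+1)^{nk}$ sets of diameter $\delta$. For large $N$, \eqref{e:mom} gives
\[
\E\,I(V)^{1/2}\le C\delta^{a/2}\sum_{l\ge0}(l+1)^{(nk+a)/2}e^{-\lambda l^2/(2\Lambda)},\qquad
\E\,I(V)^{-1}\le\frac e{\Pi(V\cap B_\delta)}\le C\delta^{-a}.
\]
Thus $I(V)/\delta^a$ and its reciprocal are bounded in probability. Take the ratio $I(U)/I(\cS)$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:finite}}
We first count the tori that pass near $Q_0$.

\begin{lemma}\label{l:count}
Let $\kappa=\kappa(Q_0)>0$ and $r\le\kappa/2$. If $d(Q,Q_0)\le r$, then
\begin{equation}\label{e:near}
\dist\{x,G_k(Q_0)\}\le3r\|x\|/\kappa\qquad\text{for all }x\in G_k(Q).
\end{equation}
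The number of nondegenerate $W$ whose torus contains such a $Q$ is at most
\[
\nu(r)=\exp\{k(k+1+9nr^2/\kappa^2)\log(en/k)\}.
\]
\end{lemma}
\begin{proof}
Write $x=Qc+tu$. Then $|t|\kappa(Q)\le\|x\|$ and $\kappa(Q)\ge\kappa/2$, so $\|c\|\le3\|x\|/\kappa$. Replacing $Q$ by the nearest $Q_0S$ proves \eqref{e:near}.

Each column of such a $W$ lies in $H_k=G_k(Q)$. It therefore belongs to the family of sign vectors within squared distance $D=9nr^2/\kappa^2$ of $G_k(Q_0)$. Suppose this family realizes all sign patterns on some $s$ coordinates. A uniform sign vector in $\mathbb R^s$ has mean squared distance at least $s-k-1$ from any subspace of dimension at most $k+1$. Hence $s\le v:=k+1+D$. By the lemma of \cite{sauer}, the family has at most $(en/v)^v$ members if $v\le n$, and otherwise it has at most $2^v$. Both bounds are at most $(en/k)^v$, and $W$ has $k$ columns.
\end{proof}

\begin{proof}[Proof of the theorem]
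Let $Q_0$ lie on the torus of $W_0$.

(a) Since $Z(p)\le1$ in \eqref{e:piW}, every admissible $W$ satisfies
\begin{equation}\label{e:pilow}
\pi(W)\ge\prod_j\Big\{(n+1)\binom n{s_j}\Big\}^{-1}\ge4^{-nk}.
\end{equation}
We have $\delta\le\kappa/2$, and there are at most $2^{nk}$ tori. By Lemma~\ref{l:mass}, we may take $M/\Pi(B_\delta)\le8^{nk}e^J$ in \eqref{e:post}, which proves (a).

(b) Both $nk$ and $k^2\log(en/k)$ are at least $k\log(en)$. So under the hypothesis of (b) or of (c), with $C$ large, we have $N\Lambda\kappa^2\ge4$ and
\[
J\le k\log(180n^5)+k\log(T/k)+3k\log\{\Lambda/(\lambda\kappa)\}\le T/8 .
\]
By Theorem~\ref{t:geo}(c), a wrong partition implies $d(Q,Q_0)\ge\rho:=\kappa/\sqrt{2n}$. Apply (a) with $r=\rho$, using $N\lambda\rho^2=T/2$ and $3nk\le T/8$.

(c) For $l\ge0$, let $r=2^{l+1}\rho$ and $U_l=\{Q\in\cS:r/2\le d(Q,Q_0)<r\}$. We claim that $U_l$ meets at most $\nu(r)$ tori, and that $\Pi^\circ(U_l)\le\nu(r)\pi(W_0)$, where $\pi$ is now uniform. If $r\le\kappa/2$, a draw in $U_l$ has $\kappa(Q)>0$. Its $W$ is then nondegenerate and its torus contains $Q$, so Lemma~\ref{l:count} applies. If $r>\kappa/2$, the formula for $\nu(r)$ exceeds $2^{nk}$, and the claim is trivial.

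Since $9nr^2/\kappa^2=18\cdot4^l$, we have $\log\nu(r)\le20\cdot4^lk^2\log(en/k)\le4^lT/16$. By Lemma~\ref{l:mass} and \eqref{e:post},
\[
\E\,\Pi^\circ(U_l\mid\data)\le e^{1/2}\exp[\{2\log\nu(r)+J-4^lT/2\}/3]\le e^{1/2}e^{-4^lT/12}.
\]
For $C$ large, the sum over $l$ is at most $2e^{-T/12}$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:minimax}}
\begin{proof}
All entries of the sample mean $\bar A$ differ from those of $Q_0$ by less than $\kappa/(2\sqrt n)$, except with probability at most $2nk\exp\{-N\kappa^2/(8n)\}\le2/n^2$. On this event, Theorem~\ref{t:geo}(b) shows that two rows in a common cell at level $j-1$ stay together exactly when $|\bar A_{i,j}-\bar A_{i',j}|<\kappa/\sqrt n$. This recovers all levels in turn.

For the lower bound, group the rows into $n/2$ pairs. Let $w_1$ take opposite signs within each pair, and for $j\ge2$ let $w_j$ equal $1$ exactly on pair $j-1$. Then $W$ is nondegenerate, $e_1=w_1/\sqrt n$, and $e_2,\ldots,e_k$ do not depend on $w_1$. Take $\sin\theta_1=\kappa$ and $\theta_j=\pi/2$ for $j\ge2$.

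Reversing $w_1$ on one pair at a time gives $n/2$ matrices in the class, with distinct $\cP_1$ and pairwise squared distance $16\kappa^2/n$. By Fano's inequality, the largest error probability is at least $1-(8N\kappa^2/n+\log2)/\log(n/2)\ge1/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:lower}}
We need a subspace spanned by sign vectors that contains no unexpected nearly binary vector. We use the following theorem of \cite{fkn}. If $\xi$ is uniform on $\{-1,1\}^t$ and a $\{0,1\}$-valued function of $\xi$ is within $L^2$ distance $\epsilon$ of an affine function, then it is within $C\epsilon$ of $0$, $1$ or some $(1\pm\xi_l)/2$. Here and below, $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{lemma}\label{l:random}
For $0<\eta\le1/100$ there is $\zeta>0$ such that, for $1\le t\le\zeta m$, some $\Xi\in\{-1,1\}^{m\times t}$ has the following properties. For $g=\mu\one+\Xi a$, put $|g|=(\mu^2+\|a\|^2)^{1/2}$.

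(i) $(1-\eta)|g|\le\|g\|/\sqrt m\le(1+\eta)|g|$ and $\|g\|_1\ge m|g|/2$.

(ii) If $\dist(g,\{0,1\}^m)\le\zeta\sqrt m$, then $|g-v|\le\eta$, where $v$ is $0$, $\one$, or $(\one\pm h)/2$ for a column $h$ of $\Xi$.
\end{lemma}
\begin{proof}
Choose independent uniform signs. Multiplying the rows of $(\one\ \Xi)$ by further independent signs preserves its singular values and makes all entries independent signs. So, with probability at least $3/4$, these singular values lie in $\sqrt m\,[1-C\sqrt\zeta,1+C\sqrt\zeta]$ \citep[Theorem 4.6.1]{vershynin}.

Put $Y=\mu+a\T\xi$, and let $\psi(x)$ be $|x|$ or $\dist(x,\{0,1\})$. Both functions are $1$-Lipschitz and vanish at zero. Symmetrization and the contraction inequality \citep[Theorem 4.12]{ledoux} give
\[
\E\sup_{|g|\le2}\Big|\frac1m\sum_i\psi(g_i)-\E\psi(Y)\Big|\le8\sqrt{(t+1)/m}.
\]
Hence some $\Xi$ satisfies the singular value bound and has both suprema at most $C\sqrt\zeta$. Since $\E Y^2=|g|^2$ and $\E Y^4\le3|g|^4$, H\"older's inequality gives $\E|Y|\ge|g|/\sqrt3$. This proves (i) for small $\zeta$.

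In (ii), part (i) gives $|g|\le2$. So $R=\dist(Y,\{0,1\})$ satisfies $\E R\le C\sqrt\zeta$, and $\E R^2\le(\E R\;\E R^3)^{1/2}\le C\zeta^{1/4}$. Apply the theorem of \cite{fkn} to the rounding of $Y$, and take $\zeta$ small.
\end{proof}

\begin{proof}[Proof of the theorem]
The constants are chosen in the order $K,c_1,\tau,\eta,c_0,k_0$. The constants $C,c$ depend on none of them. Since $n\ge k\ge k_0$, we may assume that $n$ and $k$ are large in terms of $c_1$, $\tau$ and $\eta$.

\emph{Step 1: construction.} Split $[n-1]$ into five blocks, the first four of size $m=\lfloor(n-1)/5\rfloor$. Let $\chi_1,\ldots,\chi_5$ be their indicators. Place the columns from Lemma~\ref{l:random}, with $t=k-4$, on the first block, and extend them by zero to get $h_5,\ldots,h_k$. Let $\mathcal V\subset\mathbb R^{n-1}$ consist of the vectors $g=\sum_b\mu_b\chi_b+\sum_ja_jh_j$, and let $|g|$ be the Euclidean norm of the coefficients. Define
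\[
\varphi_0(g)=\mu_1+(\mu_2+\mu_3+\mu_4-3\mu_5)/2,\qquad\varphi_1(g)=\mu_5,\qquad T_ig=(g,\varphi_i(g))\in\mathbb R^n .
\]
By Lemma~\ref{l:random}(i),
\begin{equation}\label{e:norms}
c\sqrt n\,|g|\le\|g\|\le\|T_ig\|\le C\sqrt n\,|g|,\qquad\|T_ig\|_1\ge cn|g| .
\end{equation}
With $v_j=(\chi_1+h_j)/2$, a basis of $\mathcal V$ is
\begin{gather*}
y_0=\one,\quad y_1=\chi_1,\quad y_2=\chi_2+\chi_3,\quad y_3=\chi_3+\chi_4,\quad y_4=\chi_2+\chi_4,\\
y_j=v_j+\chi_2\qquad(5\le j\le k).
\end{gather*}
We have $T_iy_0=\one$, while $T_0y_j=(y_j,1)$ and $T_1y_j=(y_j,0)$ for $j\ge1$. All these vectors are $\{0,1\}$-valued. For $i=0,1$, let $Q_i$ consist of the last $k$ Gram--Schmidt vectors of $T_iy_0,\ldots,T_iy_k$. This is \eqref{e:rec} with all $\theta_j=\pi/2$, so $\kappa(Q_i)=1$ and $Q_i\in\cR$.

\emph{Step 2: $Q_1$ is close to $Q_0$.} Let $O$ be the Gram--Schmidt matrix of $y_0,\ldots,y_k$. The matrix $T_iO$ is $O$ with an added row $\ell\T$, and $\|\ell\|\le C/\sqrt n$ by \eqref{e:norms}. Moreover $T_iO=(u\ Q_i)R$, where $R$ is upper triangular with $R\T R=I+\ell\ell\T$. The diagonal entries of $R$ are at least $1$, because their squares are Schur complements in $I+\ell\ell\T\succeq I$. Therefore
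\[
\|R-I\|_F^2=k+1+\|\ell\|^2-2\operatorname{tr}R+k+1\le\|\ell\|^2 .
\]
So both matrices $(u\ Q_i)$ are within $C/\sqrt n$ of $O$ with a zero row added. It follows that $B'=\{Q\in\cS:\|Q-Q_1\|_F\le n^{-1/2}\}$ lies in $B_{K/\sqrt n}$, for an absolute constant $K\ge1$. Put $c_1=1/(100K^2)$ and $\tau^2=80/c_1$.

\emph{Step 3: prior mass near $Q_1$.} Since $\chi_2=(y_2-y_3+y_4)/2$, replacing $T_1y_j$ by $T_1v_j$ for all $j\ge5$ leaves $Q_1$ unchanged. Each $T_1v_j=(v_j,0)$ is $\{0,1\}$-valued, with at most $(1+\eta)^2m/2\le0.11n$ ones. The binary entropy of $0.11$ is less than $0.347$ nats. By \eqref{e:pilow}, the corresponding sign matrix has probability at least $(n+1)^{-k}2^{-4n}e^{-0.347nk}$. Lemma~\ref{l:mass}(ii) then gives
\begin{equation}\label{e:heavy}
\Pi(B')\ge e^{-0.36nk}.
\end{equation}

\emph{Step 4: a correct first split forces balanced columns.} Let
\[
U=\{Q\in\cS:d(Q,Q_0)\le\tau/\sqrt n,\ \cP_1(Q)=\cP_1(Q_0)\}.
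\]
Call a sign vector \emph{unbalanced} if its less frequent sign occurs fewer than $0.15n$ times. We claim that if the torus of $W$ contains some $Q\in U$, then $W$ has at most $C\tau^2$ unbalanced columns.

Put $G=G_k(Q)=H_k$. For $x\in G$, let $T_0g(x)$ be its orthogonal projection on $G_k(Q_0)=T_0\mathcal V$. By \eqref{e:near},
\begin{equation}\label{e:proj}
\|x-T_0g(x)\|\le3\tau\|x\|/\sqrt n .
\end{equation}
For large $n$, the map $x\mapsto g(x)$ is therefore a linear bijection from $G$ to $\mathcal V$. Also, \eqref{e:norms} and \eqref{e:proj} give $\|x\|_1\ge c\sqrt n\|x\|$ on $G$. By Cauchy--Schwarz,
\begin{equation}\label{e:spread}
\text{every nonzero }x\in G\text{ has at least }cn\text{ nonzero entries.}
\end{equation}
Define a linear functional on $\mathcal V$ by $\Delta\{g(x)\}=x_n-\varphi_0\{g(x)\}$, where $x_n$ is the last entry of $x$. By \eqref{e:norms} and \eqref{e:proj}, $|\Delta(g)|\le C\tau|g|$. The equality $\cP_1(Q)=\cP_1(Q_0)$ implies $T_0\chi_1\in G$, and the projection fixes this vector. Consequently,
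\begin{equation}\label{e:Delta}
\Delta(\chi_1)=0,\qquad\sum_l\Delta(h_l)^2\le C\tau^2 .
\end{equation}

Let $z\in G$ be the indicator of the less frequent sign in an unbalanced column, and put $g=g(z)$. Then $\|z-T_0g\|\le3\tau$, and $z$ vanishes on at least $n/25$ rows of each block. Hence $|\mu_b|\le15\tau/\sqrt n\le\eta/2$ for $b\ge2$. Lemma~\ref{l:random}(ii) applies on the first block and gives
\[
|g-v|\le2\eta,\qquad\|z-T_0v\|\le C\eta\sqrt n,
\]
where $v$ is $0$, $\chi_1$, or some $(\chi_1\pm h_l)/2$.

Take $\eta$ small. The case $v=\chi_1$ is impossible, because $\|z-T_0\chi_1\|\ge\sqrt n/5$. The case $v=0$ contradicts \eqref{e:spread}, because $z\neq0$ by nondegeneracy. Two unbalanced columns cannot have the same $v$. Otherwise the difference of their indicators would be a nonzero integer vector in $G$ with squared norm at most $C\eta^2n$, again contradicting \eqref{e:spread}.

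Thus $v=(\chi_1\pm h_l)/2$, and each $l$ arises at most twice. Now $\varphi_0(v)=1/2$, whereas $z_n\in\{0,1\}$. For $\eta$ small in terms of $\tau$,
\[
|\Delta(h_l)|/2=|\Delta(v)|\ge|z_n-\varphi_0(v)|-|\varphi_0(g-v)|-|\Delta(g-v)|\ge1/2-C\tau\eta\ge1/4 .
\]
By \eqref{e:Delta}, at most $C\tau^2$ indices $l$ can arise. This proves the claim.

\emph{Step 5: prior mass of $U$.} Before the conditioning on rank, $w_j$ avoids any given proper subspace with probability at least $p_j(1-p_j)$. To see this, take a nonzero linear functional that vanishes on the subspace, and condition on all entries of $w_j$ except one with a nonzero coefficient. Applying this to $H_{j-1}$ for each $j$ gives $Z(p)\ge\prod_jp_j(1-p_j)$. For nondegenerate $W$, \eqref{e:piW} then gives
\[
\pi(W)\le\prod_j\frac{(s_j-1)!\,(n-s_j-1)!}{(n-1)!}\le\prod_j2\binom n{s_j}^{-1}.
\]
The binary entropy of $0.15$ exceeds $0.422$ nats. By Step 4, each $W$ whose torus meets $U$ has
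\[
\pi(W)\le\{2(n+1)\}^k\exp\{-0.422\,n(k-C\tau^2)\}.
\]
Every draw in $U$ has $\kappa(Q)>0$, and so comes from such a $W$. By Lemma~\ref{l:count}, there are at most $\nu(\tau/\sqrt n)\le e^{0.005nk}$ of them, for $c_0$ small and $k_0$ large. Hence $\Pi(U)\le e^{-0.41nk}$.

\emph{Step 6: the posterior.} In the Gaussian model, $\E I(U)=\Pi(U)$ and $\E(L_{Q_0}/L_Q)=\exp(N\|Q-Q_0\|_F^2)$. By Cauchy--Schwarz, \eqref{e:jensen} and \eqref{e:heavy},
\[
\E\,\Pi(U\mid\data)\le\E\{I(U)/I(B')\}^{1/2}\le\{\Pi(U)e^{NK^2/n}/\Pi(B')\}^{1/2}\le e^{-0.02nk}.
\]
Finally, apply Theorem~\ref{t:finite}(a) with $\lambda=1/8$, $\Lambda=1$ and $r=\tau/\sqrt n$. For large $n$ we have $J\le nk$ and $N\lambda r^2\ge5nk$, so the expected posterior mass of $\{d(Q,Q_0)\ge r\}$ is at most $2e^{-nk/3}$. The two bounds sum to at most $e^{-nk/100}$.
\end{proof}

\end{document}
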